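# Asynchronous Adaptive Quadrature Methods with Optimal Rates for Distributed Stochastic Optimization with Decision-dependent Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study non-convex distributed stochastic optimization over directed graphs when the agents are asynchronous and their data shift linearly with the decision. With two samples and one gradient evaluation per activation, Deng, Gao and Liu obtain the rate $\mathcal O(\ln K/\sqrt K)$ for the squared gradient norm. We give a method, DASYAQ, with the same budget. For $p$-dimensional data and a loss with Lipschitz gradient, its rate is $\mathcal O(K^{-(2p+4)/(3p+4)})$. For every $p$ this is polynomially faster than $K^{-2/3}$, the best rate of black-box variance reduction. If the gradient is smooth of order $s$ in the data, the exponent is $\frac{2p+4s}{3p+4s}$. Without Lipschitz continuity in the decision, it is $\frac{p+2s}{2p+2s}$. We prove matching lower bounds in every fixed decision dimension $d\ge25$.**

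***Index Terms*—Decision-dependent distributions, asynchrony, directed graphs, randomized quadrature, minimax rates.**

## I. Introduction

A deployed decision often changes the data on which it is later judged, as when applicants adapt to a scoring rule [2]. If $n$ agents serve different populations and must agree on one decision, they face the problem

$$\min_{x\in\mathbb R^d}F(x):=\sum_{i=1}^nf_i(x),\qquad f_i(x):=\mathbf E_{\xi\sim\mathcal D_i(x)}[\ell_i(x;\xi)],\tag{1}$$

where each $\mathcal D_i(x)$ is an unknown distribution on $\mathbb R^p$. All rates below refer to the expected squared norm of $\nabla F$.

Li et al. [3] compute performatively stable points in this setting. To optimize (1) itself, one must learn how the data respond. For linear responses, Miller et al. [4] do so in a preliminary phase, and Narang et al. [5] do so online. Deng and Liu [6] combine the online estimate with gradient tracking. Deng, Gao and Liu [1], whose work is closest to ours, make that method asynchronous. Their algorithm, DASYAGT, draws two samples and evaluates one gradient of the loss per activation, and their Theorem 1 gives the rate $\mathcal O(\ln K/\sqrt K)$ after $K$ activations. Recent methods for more general responses have slower rates, between $K^{-1/3}$ and $K^{-4/9}$ [7, 8].

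For data that do not depend on the decision, the rate $\mathcal O(1/\sqrt K)$ is known on directed graphs, with asynchrony [9] or with linear speedup [10]. For smooth losses, recursive variance reduction [11, 12] gives $\mathcal O(K^{-2/3})$, and this technique has been brought to directed graphs [13]. Arjevani et al. [14] prove that the exponents $1/2$ and $2/3$ are optimal when the gradient may depend arbitrarily on the random seed.

In (1), however, the seed is a data vector that the agent observes. A function of smoothness $s$ on $\mathbb R^p$ can be integrated from $B$ values with mean squared error $B^{-1-2s/p}$, as Bakhvalov showed [15]. Regularity in the data has been used in optimization through stratification [16], neighboring samples [17] and, for strongly convex empirical risks, polynomial interpolation [18]. We determine how much it is worth for (1), where the distribution to be integrated is unknown and moves with the iterate. The contributions are as follows.

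- We propose a distributed asynchronous adaptive quadrature method (DASYAQ). With the budget of DASYAGT, it has the rate $\mathcal O(K^{-a})$, with $a$ as in the table. The bound holds for each agent at every iteration. Its leading term does not involve $d$, the graph or the delays.
- We prove that the rates in Cases I and II are optimal up to constants for every $p,s\ge1$ and $d\ge25$. The lower bound covers centralized randomized methods that know the distributions and may query the loss anywhere. To our knowledge, both the upper and the lower bounds in these cases are new.

| Case | Condition added to those of [1] | Exponent $a$ |
|---|---|---|
| 0 | none | $\frac12$ |
| I | $\nabla\ell_i$ is smooth of order $s$ in $\xi$ | $\frac{p+2s}{2p+2s}>\frac12$ |
| II | as in Case I, and $\nabla\ell_i$ is Lipschitz in $x$ | $\frac{2p+4s}{3p+4s}>\frac23$ |

For a loss with Lipschitz gradient, the rate is thus $K^{-6/7}$ when $p=1$ and $K^{-4/5}$ when $p=2$. Case 0 only removes the logarithm from [1]. Some added condition is needed to do more: by the lower bound, no exponent above $1/2$ is valid for all $p$.

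Section II describes DASYAQ and the assumptions. Section III proves the upper bound and Section IV the lower bound. Section V concludes, and the lemmas are proved in the Appendix.

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\nabla\ell_i\in\mathbb R^{d+p}$ denotes the gradient in both arguments. The initial point is $0$, which costs no generality. For a nonnegative matrix $\mathbf W$, the graph $\mathcal G(\mathbf W)$ has an edge from $j$ to $i$ when $w_{ij}>0$.

## II. DASYAQ

The method uses two local operations.

A *measurement of size $m$ at $x$* is the average of $m$ independent differences $\xi-\xi'$, with $\xi\sim\mathcal D_i(x)$ and $\xi'\sim\mathcal D_i(0)$ independent. It takes $m$ activations.

The second operation is a *quadrature rule* with integer parameters $B,s\ge1$. For $z\in\mathbb R^p$, let $l\ge0$ be the least integer with $\|z\|_\infty\le2^l$, and put

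$$\lambda(z):=2^{ls}\min\{1,2^lB^{-1/p}\}^s .$$

If $2^l\le B^{1/p}$, assign to $z$ the cube of the grid $4^lB^{-1/p}\mathbb Z^p$ that contains it. Otherwise assign the unit cube. Fix interpolation nodes in the unit cube that are unisolvent for polynomials of total degree at most $s-1$, and rescale them to each cube. Let $\mathcal IG(z)$ be the value at $z$ of the interpolant of $G$ on the cube assigned to $z$.

Given stored samples $\zeta_{i,1},\dots,\zeta_{i,N}$, let $\bar\lambda$ be the average of their weights $\lambda(\zeta_{i,m})$. Draw $z_1,\dots,z_B$ independently from these samples, with probabilities proportional to the weights, and set

$$\mathcal Q_i(G):=\frac1N\sum_{m=1}^N\mathcal IG(\zeta_{i,m})+\frac1B\sum_{m=1}^B\frac{\bar\lambda}{\lambda(z_m)}(G-\mathcal IG)(z_m).\tag{2}$$

The first sum is a linear combination of the values of $G$ at the nodes. Its coefficients are computed once, as the samples arrive.

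---

**Algorithm 1** Distributed ASYnchronous Adaptive Quadrature (DASYAQ)

**Require:** exponent $a$ from the table; number $b\ge1$ of gradient evaluations per activation; step size $\gamma$; bounds $\delta,\Lambda$ from Assumptions 3 and 4; initial decisions $x_i=0$.

**For** stages $j=1,2,\dots$:

1. Set $N=2^jd$, $R=\lceil\min\{(bN)^a,N\}\rceil$, $B=\lceil R^{p/(p+2s)}\rceil$ and $y_0=0$. Set $q=\lceil\sqrt B\rceil$ in Case II and $q=1$ otherwise.
2. Agent $i$ stores $N$ samples $\zeta_{i,m}\sim\mathcal D_i(0)$. It takes a measurement of size $N/d$ at each coordinate vector and forms the matrix with these columns. Let $\bar A_i$ be the Frobenius projection of this matrix onto $\{\|A\|\le\Lambda\}$. Set $\hat A_{i,-1}=\bar A_i$ and $P_{-1}=\mathbf I$.
3. **For** rounds $t=0,\dots,R-1$:
   - (a) The root sends $y_t$. Agent $i$ takes a measurement $Y_{i,t}$ of size $\lceil N/R\rceil$ at $y_t$ and sets
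   $$P_t=P_{t-1}+y_ty_t^\intercal,\qquad \hat A_{i,t}=\hat A_{i,t-1}+(Y_{i,t}-\hat A_{i,t-1}y_t)y_t^\intercal P_t^{-1}.$$
   Write $G_{i,t}(z):=\nabla\ell_i(y_t;\hat A_{i,t}y_t+z)$.
   - (b) If $q$ divides $t$, set $v_{i,t}=\mathcal Q_i(G_{i,t})$. Otherwise draw $z_1,\dots,z_q$ independently and uniformly from the stored samples, and set
   $$v_{i,t}=v_{i,t-1}+\frac1q\sum_{m=1}^q(G_{i,t}-G_{i,t-1})(z_m).$$
   - (c) Set $g_{i,t}=[\mathbf I,\bar A_i^\intercal]\,\Pi(v_{i,t})$, where $\Pi$ projects onto $\{\|v\|\le\delta\}$.
   - (d) The root receives $\sum_ig_{i,t}$ and rounds each coordinate toward zero to a multiple of $(dN)^{-1/2}$. With the result $g_t$, it sets $y_{t+1}=y_t-\gamma g_t$.
4. The root picks $\hat x_j$ uniformly from $y_0,\dots,y_{R-1}$ and attaches it to its next message. On receipt, agent $i$ sets $x_i=\hat x_j$.

In Case 0, take $s=0$ and $b=1$. In Step 3(b), let $v_{i,t}$ instead be the average of $\nabla\ell_i(y_t;\xi)$ over $B$ fresh samples $\xi\sim\mathcal D_i(y_t)$.

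---

Messages travel away from the root on one spanning tree, and partial sums travel toward it on another. An activated agent reads the latest available messages, relays them, and continues its local work. It draws at most two samples and evaluates at most $b$ gradients, so $b=1$ is the budget of DASYAGT. It posts its partial sum once its own term and those of its children are ready. A message stays posted until the next round replaces it. We write $x_{i,k}$ for the decision of agent $i$ after $k$ activations in the network, and $\bar x_k$ for the average decision.

Shifting stored samples by an estimated response comes from [4]. Rule (2) is a weighted form of the classical control-variate rule [15], and the recursion in Step 3(b) is that of [11, 12]. Aggregation along spanning trees is used in [21].

The analysis rests on the following conditions.

**Assumption 1** (Network). Agents can send along the edges of $\mathcal G(\mathbf W)$ and $\mathcal G(\mathbf M)$. The graphs $\mathcal G(\mathbf W)$ and $\mathcal G(\mathbf M^\intercal)$ have spanning trees with a common root.

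**Assumption 2** (Asynchrony). One agent is active at each iteration. Every agent is active in any $T$ consecutive iterations, and what it reads from an in-neighbor is at most $D$ iterations old.

**Assumption 3** (Objective). Each $\ell_i$ is continuously differentiable, and $F(0)-\inf F\le\Delta$. With $\mu_i(x):=\mathbf E_{\xi\sim\mathcal D_i(x)}\nabla\ell_i(x;\xi)$, for all $i$ and $x$:

(i) $\nabla f_i$ is $L$-Lipschitz;

(ii) $\|\mu_i(x)\|\le\delta$;

(iii) $\mathbf E_{\xi\sim\mathcal D_i(x)}\|\nabla\ell_i(x;\xi)-\mu_i(x)\|^2\le\sigma^2$.

**Assumption 4** (Distribution map). A sample from $\mathcal D_i(x)$ is $A_ix+\zeta_i$, where $\zeta_i\sim\mathcal P_i$ is drawn afresh, $\|A_i\|\le\Lambda$ and $\mathbf E\|\zeta_i\|^2\le\varsigma^2$.

These are the conditions used in [1]. There, the gradient bound is written for the derivative in $x$, and the proofs apply it to the derivative in $\xi$, so we state it for both. As in [1],

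$$\nabla f_i(x)=[\mathbf I,A_i^\intercal]\,\mu_i(x).\tag{3}$$

**Assumption 5** (Smoothness of the loss). For an integer $s\ge1$, a constant $H$ and all $i$:

(i) for every $x$, the map $\xi\mapsto\nabla\ell_i(x;\xi)$ and its derivative of order $s-1$ are $H$-Lipschitz, and $\mathbf E\|\zeta_i\|^{2s}\le\varsigma^{2s}$;

(ii) for every $\xi$, the map $x\mapsto\nabla\ell_i(x;\xi)$ is $H$-Lipschitz.

Case 0 means Assumptions 1–4. Case I adds Assumption 5(i), and Case II adds all of Assumption 5. For $s=1$, Assumption 5 says only that the loss has a Lipschitz gradient, a common condition for location families (see, e.g., [19]). The robust loss $\ln(1+\|x-\xi\|^2)$ has the required smoothness for every $s$.

## III. Convergence of DASYAQ

In this section, $C$ denotes constants that depend only on $n,p,s$ and the constants in Assumptions 3–5. We take $\gamma=\frac1{2nL}$ in Cases 0 and I, and

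$$\gamma=\min\Big\{\frac1{2nL},\frac1{4nH(1+\Lambda)^2}\Big\}$$

in Case II. Put $\Gamma:=n\delta(1+\Lambda)$. Then $\|\nabla F\|\le\Gamma$ and $\|g_t\|\le\Gamma$. Since $R\le N$, the search points of a stage lie in the deterministic finite set

$$\mathcal X:=\{y\in\gamma(dN)^{-1/2}\mathbb Z^d:\|y\|\le\gamma\Gamma N\}.$$

We first fix a stage and bound three errors: those of the quadrature, of the shift, and of reusing the stored samples. Write $\bar G_{i,t}:=\frac1N\sum_mG_{i,t}(\zeta_{i,m})$.

**Lemma 1.** *In Cases I and II, rule (2) uses at most $CB$ gradient evaluations. Given everything that precedes its random draws, $\mathcal Q_i(G_{i,t})$ has mean $\bar G_{i,t}$. Moreover,*

$$\mathbf E\|\mathcal Q_i(G_{i,t})-\bar G_{i,t}\|^2\le C\big(B^{-1-2s/p}+N^{-1}\big).$$

The iterates may travel far from $0$, so an accurate estimate of $A_i$ need not give an accurate shift $A_iy_t$. Step 3(a) deals with this.

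**Lemma 2.** *Let $\varepsilon_{i,t}:=\|(\hat A_{i,t}-A_i)y_t\|$. Then*

$$\mathbf E\|\bar A_i-A_i\|_F^2\le\frac{2\varsigma^2d^2}N,\qquad\frac1R\sum_{t<R}\mathbf E\,\varepsilon_{i,t}^2\le\frac{Cd^2\ln N}N .$$

**Lemma 3.** *In Cases I and II, the quantity*

$$U_i:=\max_{y\in\mathcal X}\Big\|\frac1N\sum_{m=1}^N\nabla\ell_i(y;A_iy+\zeta_{i,m})-\mu_i(y)\Big\|$$

*satisfies $\mathbf EU_i^2\le Cd\ln N/N$.*

Lemmas 1–3 are proved in Appendix A. Together they control the output of a stage.

**Proposition 1.** *In each of the three cases,*

$$\mathbf E\|\nabla F(\hat x_j)\|^2\le C\Big(\frac1R+\frac{d^2\ln N}N\Big).$$

*Proof.* Let $e_t:=g_t-\nabla F(y_t)$. Since $F$ is $nL$-smooth and $\gamma nL\le\frac12$,

$$F(y_{t+1})\le F(y_t)-\frac\gamma2\|\nabla F(y_t)\|^2-\frac\gamma4\|g_t\|^2+\frac\gamma2\|e_t\|^2 .$$

Summing over $t<R$ gives

$$\sum_t\|\nabla F(y_t)\|^2+\frac12\sum_t\|g_t\|^2\le\frac{2\Delta}\gamma+\sum_t\|e_t\|^2.\tag{4}$$

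Consider Cases I and II. Assumption 5(i) gives $\|\bar G_{i,t}-\mu_i(y_t)\|\le H\varepsilon_{i,t}+U_i$. The map $\Pi$ is nonexpansive and fixes $\mu_i(y_t)$, and the rounding error is at most $N^{-1/2}$. Hence, by (3),

$$\|e_t\|\le N^{-1/2}+\sum_i\Big[(1+\Lambda)\big(\|v_{i,t}-\bar G_{i,t}\|+H\varepsilon_{i,t}+U_i\big)+\delta\|\bar A_i-A_i\|\Big].$$

Lemmas 2 and 3 then yield

$$\sum_t\mathbf E\|e_t\|^2\le2n(1+\Lambda)^2\sum_{i,t}\mathbf E\|v_{i,t}-\bar G_{i,t}\|^2+\frac{CRd^2\ln N}N.\tag{5}$$

By the choice of $B$ and because $R\le N$, the bound in Lemma 1 is at most $C/R$. In Case I every round uses the quadrature, so (4) and (5) give the claim.

In Case II, suppose that $q$ does not divide $t$. For all $z$,

$$\|G_{i,t}(z)-G_{i,t-1}(z)\|\le\omega_{i,t}:=H\big[(1+\Lambda)\gamma\|g_{t-1}\|+\varepsilon_{i,t}+\varepsilon_{i,t-1}\big].$$

The increment of $v_{i,t}-\bar G_{i,t}$ in round $t$ therefore has conditional mean zero and conditional second moment at most $\omega_{i,t}^2/q$. Each increment affects fewer than $q$ rounds. By orthogonality and Lemmas 1 and 2,

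$$\sum_t\mathbf E\|v_{i,t}-\bar G_{i,t}\|^2\le C+3H^2(1+\Lambda)^2\gamma^2\sum_t\mathbf E\|g_t\|^2+\frac{CRd^2\ln N}N .$$

After substitution into (5), the coefficient of $\sum_t\mathbf E\|g_t\|^2$ is $6n^2H^2(1+\Lambda)^4\gamma^2\le\frac38$. The left-hand side of (4) absorbs this term. Dividing by $R$ gives the claim.

In Case 0, (5) holds with $\mu_i(y_t)$ in place of $\bar G_{i,t}$, since the terms $\varepsilon_{i,t}$ and $U_i$ do not arise. Here $B=R$ and $\mathbf E\|v_{i,t}-\mu_i(y_t)\|^2\le\sigma^2/R$, so (4) again gives the claim. □

It remains to count the iterations that a stage takes.

**Theorem 1.** *In each of Cases 0, I and II, let $a$ be the exponent in the table. For every agent $i$ and every $K\ge2$, DASYAQ satisfies*

$$\mathbf E\|\nabla F(x_{i,K})\|^2\le C\Big(\frac T{bK}\Big)^a+\frac{Cd^2(T+D)\ln K}K,\tag{6}$$

$$\frac1K\sum_{k=0}^{K-1}\mathbf E\|\nabla F(\bar x_k)\|^2\le C\Big(\frac T{bK}\Big)^a+\frac{Cd^2(T+D)\ln^2K}K.\tag{7}$$

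*In particular, for $b=1$ both quantities are $\mathcal O(K^{-a})$. The activations and delays may depend on the samples.*

*Proof.* In one stage, an agent evaluates at most $CRB$ gradients in Cases 0 and I. In Case II it evaluates at most $CB\lceil R/q\rceil+2qR\le CR\sqrt B$. In every case the count is at most $CR^{1/a}\le CbN$. The stored samples and the measurements take at most $4N$ activations. Since $R\le N$, the local work of a stage takes at most $C_0N$ activations per agent, for a constant $C_0\ge1$. The bound for each round is the same for all agents.

By Assumption 2, a message crosses an edge within $T+D$ iterations, and $m$ activations of an agent occur within $mT$ iterations. Put $\tau:=2n(T+D)$, and let $N_j,R_j$ be the parameters of stage $j$. Communication adds at most $\tau$ iterations to a round, and at most $\tau$ to deliver $\hat x_j$. Thus, from iteration

$$t_j:=\sum_{l\le j}(C_0TN_l+2\tau R_l)$$

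onward, every agent holds $\hat x_l$ for some $l\ge j$.

If $K<t_1$, then $K\le Cd\tau$, and (6) follows from $\|\nabla F\|\le\Gamma$. Otherwise choose $j$ with $t_j\le K<t_{j+1}$. The outputs $\hat x_l$ are functions of the agents' random draws and do not depend on the schedule. The quantity $\min\{(bN_l)^a,N_l\}$ grows by a factor in $[\sqrt2,2]$ from one stage to the next. Proposition 1 therefore gives

$$\mathbf E\|\nabla F(x_{i,K})\|^2\le\sum_{l\ge j}\mathbf E\|\nabla F(\hat x_l)\|^2\le C\Big(\frac1{R_j}+\frac{d^2\ln N_j}{N_j}\Big).\tag{8}$$

The same growth gives $K<t_{j+1}\le C(TN_j+\tau R_j)$, and there are two possibilities.

- If $R_j\ge K/(2C\tau)$, then $1/R_j\le2C\tau/K$.
- Otherwise $N_j\ge K/(2CT)$, and we use $1/R_j\le(bN_j)^{-a}+1/N_j$.

In both, $K/(2C\tau)\le N_j\le K$. Substitution into (8) proves (6).

The agents' decisions differ for at most $\tau$ iterations after each stage, and at most $1+\log_2K$ stages end by iteration $K$. Hence

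$$\sum_{k<K}\|\nabla F(\bar x_k)\|^2\le\sum_{k<K}\|\nabla F(x_{1,k})\|^2+\Gamma^2\tau(1+\log_2K).$$

Summing (6), with $a<1$, proves (7). □

The left-hand side of (7) is the quantity bounded in [1, Theorem 1]. The constants of that theorem grow exponentially in $T$ and $D$. In (7) the dependence is at most linear, and $D$ enters only the second term.

## IV. Optimality of the Rates

A *query* selects an agent $i$ and any point $(x,\xi)$, and returns $\ell_i(x;\xi)$ and $\nabla\ell_i(x;\xi)$. Any method with the budget of Section II makes at most $bK$ queries in $K$ iterations.

Since (6) contains a term in $d$, a matching lower bound must hold in a fixed dimension. We start from a random function whose stationary points lie at the end of a hidden valley. This idea goes back to Vavasis [22], and Bubeck and Mikulincer [23] use unpredictable paths against randomized methods. Fixed-dimensional functions on which gradient descent is optimal for exact oracles are given in [24, 25]. We need the quantitative property (iii) below, so Appendix B gives a complete construction.

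**Lemma 4.** *There are absolute constants $c_0,C>0$ with the following property. For every large $M$, there are a random smooth function $\Phi$ on $\mathbb R^{25}$, a random set $\mathcal T$, and a finite index set $\mathcal L$ with $|\mathcal L|\ge c_0M$. Each $\alpha\in\mathcal L$ has a $\sigma$-field $\mathcal F_\alpha$, an $\mathcal F_\alpha$-measurable function $\Phi_\alpha$ and a deterministic function $w_\alpha\ge0$. For all $x$:*

*(i) $\Phi(0)-\inf\Phi\le CM$, $\|\nabla\Phi(x)\|\le C\sqrt M$ and $\|\nabla^2\Phi(x)\|\le C$;*

*(ii) $\|\nabla\Phi(x)\|\ge c_0$ if $x\notin\mathcal T$, and $\mathbf P(x\in\mathcal T\mid\mathcal F_\alpha)\le2^{-24}$;*

*(iii) the discrepancy $d_\alpha:=(1+|\Phi-\Phi_\alpha|^2)\mathbf 1\{\Phi\ne\Phi_\alpha\}$ satisfies $\mathbf E[d_\alpha(x)\mid\mathcal F_\alpha]\le w_\alpha(x)$, and $\sum_\alpha w_\alpha(x)\le C$.*

We now spread each value of $\Phi$ over $B$ cells of the data space, so that exact queries to a smooth loss reveal it only slowly.

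**Theorem 2.** *Consider Case I or II, with $d\ge25$, any $n,p,s\ge1$, and any positive constants in Assumptions 3–5. There is $c>0$ such that the following holds for all $Q\ge1$. For every randomized method that knows the distribution maps, makes at most $Q$ queries and outputs $\hat x$, some instance satisfies*

$$\mathbf E\|\nabla F(\hat x)\|^2\ge c\,Q^{-a}.$$

*Proof.* We take $d=25$, since the loss may ignore further coordinates. All agents have the same loss $\ell$, the matrix $A_i=0$, and the uniform distribution on $[0,\beta]^p$ with $\beta=\varsigma/\sqrt p$.

Let $\nu$ be a large integer and $\kappa$ a small constant. Below, $C$ depends on neither. Put

$$B=\nu^p,\qquad\epsilon=\kappa B^{-1/2}\nu^{-s},\qquad r=\begin{cases}B^{-1/2}\nu^{-s}&\text{in Case I},\\ \nu^{-s}&\text{in Case II},\end{cases}\qquad M=\frac\kappa{\epsilon r}.$$

In both cases,

$$\epsilon^2=\kappa^2(MB)^{-a},\qquad r\le1/\nu,\qquad\epsilon/r\le\kappa.\tag{9}$$

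*Step 1: the loss.* Convolve the hat function $\max\{0,1-|u|\}$ with an even smooth density compactly supported in $(-1,1)$. Let $\chi$ be the tensor power of the result, in dimension $25$ or $p$ as needed. It satisfies $\sum_k\chi(x-k)=1$ and $\sum_kk\chi(x-k)=x$, with sums over integer vectors.

Take $\Phi$ from Lemma 4, and put

$$c_k:=\Phi(\eta k),\qquad\tilde\Phi(x):=\sum_kc_k\chi(x/\eta-k).$$

Subtracting the affine Taylor polynomial of $\Phi$ at $x$ shows that $|\tilde\Phi-\Phi|\le C\eta^2$, $\|\nabla\tilde\Phi-\nabla\Phi\|\le C\eta$ and $\|\nabla^2\tilde\Phi\|\le C$. Fix the constant $\eta$ so that the second bound is at most $c_0/4$.

For $m\in\{0,\dots,\nu-1\}^p$, let

$$\psi_m(\xi):=\sum_{l\equiv m\ (\mathrm{mod}\ \nu)}\chi(\nu\xi/\beta-l).$$

These $B$ functions sum to $1$ on all of $\mathbb R^p$, and each has mean $1/B$.

Independently for each $k$, draw $Z_k$ with density $\cos^2(\pi z/2)$ on $[-1,1]$. Then draw signs $(S_{k,m})_m$ uniformly among the vectors with exactly $n_k:=\lfloor B(2-Z_k)/4\rfloor$ plus signs. Define

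$$V_k:=c_k+\tfrac12\sqrt B\,Z_k,\qquad Y_{k,m}:=V_k+\sqrt B\,S_{k,m},$$

$$\ell(x;\xi):=\epsilon r\sum_{k,m}Y_{k,m}\,\chi\Big(\frac x{\eta r}-k\Big)\psi_m(\xi).$$

For every realization,

$$|Y_{k,m}-c_k|\le\tfrac32\sqrt B,\qquad\Big|\frac1B\sum_mY_{k,m}-c_k\Big|\le\frac2{\sqrt B}.\tag{10}$$

*Step 2: the assumptions.* Write $\ell(x;\xi)=\epsilon r\tilde\Phi(x/r)+\ell'(x;\xi)$. By Lemma 4(i) and (9), the gradient and the Hessian of the first term have norm at most $C\kappa$. By (10), a derivative of $\ell'$ of order $i$ in $x$ and $j$ in $\xi$ has norm at most $C\kappa\nu^{j-s}r^{1-i}$. This is at most $C\kappa$ in each of these ranges:

- $i=1$ and $j\le s$;
- $i=0$ and $j\le s+1$;
- $i=2$ and $j=0$, in Case II.

The second bound in (10) shows that $f:=\mathbf E\ell(\cdot;\xi)$ has Hessian norm and initial gap at most $C\kappa$. So all the assumptions of the case hold when $\kappa$ is small. For large $\nu$, the same bound gives $\|\nabla f(x)-\epsilon\nabla\Phi(x/r)\|\le c_0\epsilon/2$. Hence

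$$\|\nabla F(x)\|\ge nc_0\epsilon/2\quad\text{whenever }x/r\notin\mathcal T.\tag{11}$$

*Step 3: the information in one entry.* A query is determined by at most $4^{25+p}$ entries of the table $(Y_{k,m})$. We may thus assume that the method adaptively reads at most $CQ$ distinct entries. We also give it extra information. At its first read in row $k$ it is shown $V_k$, and at its $\lceil B/8\rceil$-th read it is shown the whole row.

Compare this table with a *reference table*, generated in the same way from $c_k':=\Phi_\alpha(\eta k)$. For two laws, let $\mathsf h:=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance. Fix $\Phi$, $\Phi_\alpha$ and a history that is possible under both tables. If $c_k=c_k'$, the next observation in row $k$ has the same conditional law under both. Otherwise there are three kinds of observation.

- *The value $V_k$.* The square root of the density of $Z_k$ has a square-integrable derivative, so $\mathsf h\le C|c_k-c_k'|^2/B$.
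- *One sign.* Suppose $j<B/8$ signs have been read, of which $j_+$ were positive. The two probabilities of a plus sign are $(n_k-j_+)/(B-j)$ and $(n_k'-j_+)/(B-j)$. For $B\ge40$ both lie in $[\frac1{10},\frac67]$. Also $|n_k-n_k'|\le1+\frac12\sqrt B|c_k-c_k'|$. Hence $\mathsf h\le C(1+|c_k-c_k'|^2)/B$.
- *The whole row.* Here $\mathsf h\le1$, which we charge to the $\lceil B/8\rceil$ reads made in that row.

Along any such history, the conditional distances therefore sum to at most

$$\frac CB\sum_{\text{reads}}d_\alpha(\eta k).\tag{12}$$

If the conditional distances sum to at most $\theta\le1$ along every common history, then the laws of the full histories satisfy $\mathsf h\le\theta$. This follows by induction on the number of observations. Indeed, if the first observation has distance $\mathsf h_1$, then $1-\mathsf h\ge(1-\mathsf h_1)(1-\theta+\mathsf h_1)\ge1-\theta$. The total variation distance is then at most $\sqrt{2\theta}$.

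*Step 4: the probability of success.* Call the event $\hat x/r\in\mathcal T$ success. By Lemma 4(iii), some $\alpha\in\mathcal L$ satisfies

$$\mathbf E\sum_{\text{reads}}w_\alpha(\eta k)\le W:=CQ/M$$

under the true table. Modify the method so that it stops, with output $0$, just before this sum would exceed $10W$. By Markov's inequality, the probability of success changes by at most $1/10$.

Under the reference table, the reads and the output are conditionally independent of $(\Phi,\mathcal T)$ given $\mathcal F_\alpha$. By Lemma 4, the modified method then succeeds with probability at most $2^{-24}$, and $\mathbf E\sum_{\text{reads}}d_\alpha(\eta k)\le10W$.

Now interrupt the run just before $\sum_{\text{reads}}d_\alpha(\eta k)$ would exceed $100W$. Under the reference table this happens with probability at most $1/10$. Condition on all the randomness in Lemma 4 and on the method's seed. By (12), the interrupted histories under the two tables are within $C\sqrt{W/B}$ in total variation. This is at most $1/10$ if $Q\le c_1MB$, for a small constant $c_1$.

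Apply the last bound to the event "success or interruption". The original method succeeds under the true table with probability at most $\frac3{10}+2^{-24}<\frac12$.

Finally, choose the least sufficiently large $\nu$ with $c_1MB\ge Q$. Then $MB=\mathcal O(Q)$. By (9) and (11), $\mathbf E\|\nabla F(\hat x)\|^2\ge cQ^{-a}$ on average over the instances, and hence for one of them. □

Take $Q=bK$, and let $\hat x$ be $x_{i,K}$ or a uniformly chosen $\bar x_k$. Theorem 2 then matches the first terms of (6) and (7) in their dependence on $bK$. Thus, with the budget of DASYAGT, the minimax rate is

$$\Theta\Big(K^{-\frac{p+2s}{2p+2s}}\Big)\ \text{ in Case I},\qquad\Theta\Big(K^{-\frac{2p+4s}{3p+4s}}\Big)\ \text{ in Case II}.$$

The lower bound holds with known distributions, so learning the response costs nothing in the order of the rate. The two theorems also give the computational price of an error of order $1/K$. Up to logarithmic factors, $b\asymp K^{1/a-1}$ evaluations per activation are necessary and sufficient.

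## V. Conclusion

Under a linear response, stored samples can be moved to any decision, and smoothness in the data then makes gradients cheaper to estimate. DASYAQ uses this to pass the exponents $1/2$ and $2/3$ with one gradient evaluation per activation, and its rates are optimal for $d\ge25$.

The method needs fixed spanning trees and memory for $\mathcal O(K)$ samples, and its constants are exponential in $p$. We have not tested it numerically. The optimal rates for small $d$, and for losses with higher mixed derivatives in $(x,\xi)$, are not settled here.

## Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $u=B^{-1/p}$. If $2^lu\le1$, at most $(4/(2^lu))^p$ grid cubes of side $4^lu$ meet $[-2^l,2^l]^p$. Summing over $l$ gives at most $2\cdot4^pB+1$ cubes in all, and hence at most $CB$ evaluations. Unbiasedness follows from the choice of sampling probabilities in (2).

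Let $G=G_{i,t}$. The interpolant reproduces the Taylor polynomial of degree $s-1$ at a corner of the cube. On a cube of side $4^lu$, the interpolation error is therefore at most $CH(4^lu)^s$. If the unit cube is used at a point with $\|z\|_\infty\le2^l$, the error is at most $CH2^{ls}$, because the Lagrange polynomials have degree at most $s-1$. Thus $\|(G-\mathcal IG)(z)\|\le CH\lambda(z)$ for all $z$. The conditional variance of (2) is then at most $C\bar\lambda^2/B$, whatever $y_t$ and $\hat A_{i,t}$ are.

Let $\phi(z):=\max\{1,2\|z\|\}^{2s}$. Then $\lambda\le u^s\phi$, $\lambda^2\le\phi$ and $\mathbf E\phi(\zeta_i)\le C$. Hence

$$\mathbf E\bar\lambda^2\le\big(\mathbf E\lambda(\zeta_i)\big)^2+\frac{\mathbf E\lambda(\zeta_i)^2}N\le C\big(u^{2s}+N^{-1}\big).\qquad\square$$

*Proof of Lemma 2.* A measurement of size $m$ at $x$ has mean $A_ix$ and variance at most $2\varsigma^2/m$. Projection does not increase the Frobenius error, so the first bound follows.

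For the second, we use the standard least-squares potential (cf. [20]) and drop the index $i$. Put

$$\tilde A_t=\hat A_t-A,\quad V_t=\operatorname{tr}(\tilde A_tP_t\tilde A_t^\intercal),\quad u_t=\tilde A_{t-1}y_t,\quad\eta_t=Y_t-Ay_t,\quad h_t=y_t^\intercal P_t^{-1}y_t\in[0,1).$$

The update gives

$$\tilde A_ty_t=(1-h_t)u_t+h_t\eta_t,\qquad V_t=V_{t-1}-\|u_t\|^2+2\langle\eta_t,u_t\rangle+h_t\|\eta_t-u_t\|^2 .$$

Given the past, $\eta_t$ has mean zero and variance at most $v:=2\varsigma^2R/N$. Writing $\mathbf E_t$ for this conditional expectation,

$$\mathbf E_t\varepsilon_t^2\le(1-h_t)\|u_t\|^2+h_tv\le V_{t-1}-\mathbf E_tV_t+2h_tv .$$

Since $h_t=1-\det P_{t-1}/\det P_t$, we have $\sum_th_t\le\ln\det P_{R-1}\le d\ln(1+\gamma^2\Gamma^2N^3)$. Sum over $t$ and use $V_{-1}=\|\bar A-A\|_F^2$. □

*Proof of Lemma 3.* Let $\zeta_m'$ be an independent copy of $\zeta_m:=\zeta_{i,m}$, and let $\sigma_m$ be independent uniform signs. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^{d+p}$ with $|\mathcal N|\le5^{d+p}$. Symmetrization gives $\mathbf EU_i^2\le4\,\mathbf E\max_{y\in\mathcal X,e\in\mathcal N}X_{y,e}^2$, where

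$$X_{y,e}=\frac1N\sum_m\sigma_m\big\langle e,\nabla\ell_i(y;A_iy+\zeta_m)-\nabla\ell_i(y;A_iy+\zeta_m')\big\rangle .$$

Given the samples, each $X_{y,e}$ is sub-Gaussian with variance proxy $v=H^2N^{-2}\sum_m\|\zeta_m-\zeta_m'\|^2$. Integrating the union bound shows that the conditional expectation of the maximum is at most $2v(1+\ln(2|\mathcal X||\mathcal N|))$. Finally, $\mathbf Ev\le2H^2\varsigma^2/N$ and $|\mathcal X|\le(1+2\Gamma N^2)^d$. □

### B. Proof of Lemma 4

Symbols introduced here are local, and all constants are absolute. Write $x=(t,z)\in\mathbb R\times\mathbb R^{24}$, and call $t$ the time.

*Step 1: pits and scales.* Let $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and

$$\theta(u)=\frac{e^{-1/u}}{e^{-1/u}+e^{-1/(1-u)}}\quad\text{on }(0,1).$$

This function is smooth, and $\theta'\ge8\theta(1-\theta)$. The *pit* of a ball $S\subset\mathbb R^{24}$ with center $c$ and radius $\rho$ is

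$$U_S(z):=1-\theta(2\|z-c\|/\rho-1).$$

It vanishes outside $S$ and equals $1$ on the *core*, the concentric ball of radius $\rho/2$. Also,

$$\|\nabla U_S\|\ge16\,U_S(1-U_S)/\rho.\tag{13}$$

A *slide* from $S$ to $S'$, with duration $m$ and initial depth $h$, is the function $(h+2u)U_{S(u)}(z)$ of the local time $u\in[0,m]$. The center and radius of $S(u)$ interpolate those of $S$ and $S'$, with weight $\theta(u/m)$ on $S'$.

Put $\rho_j=2^{12(5/4)^j}$ for $j\ge-1$, so that $\rho_{j+1}/\rho_j=\rho_j^{1/4}\ge8$ for $j\ge0$. Define

$$N_j=\lceil2\rho_{j+1}/\rho_j\rceil,\qquad m_0=\rho_1,\qquad m_j=N_jm_{j-1}+3\rho_{j+1},\qquad n_j=N_1\cdots N_j .$$

Then $2^j\rho_{j+1}\le\rho_1n_j\le3^j\rho_{j+1}$. Dividing the recursion for $m_j$ by $n_j$, and using $(5/4)^3<1.96$, gives

$$\rho_{j+1}\le m_j\le4\rho_1n_j,\qquad m_{j+1}\le C\rho_{j-1}^{1.96}.\tag{14}$$

*Step 2: passages.* A *passage of level $j$* has duration $m_j$ and joins two balls $S,S'$ of radius $\rho_j$. It starts as $hU_S$, with $h\ge\rho_{j+1}$, and ends as $(h+2m_j)U_{S'}$. A passage of level $0$ is a slide. For $j\ge1$ it has four phases, of which (a), (c) and (d) each last $\rho_{j+1}$.

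(a) Keep the *resting term* $(h-\rho_j)U_S$. Add a slide of initial depth $\rho_j$ from $S$ to the concentric ball $S_0$ of radius $\rho_{j-1}$.

(b) Keep the resting term. Continue the inner pit by $N_j$ passages of level $j-1$, called children, along $S_0\to S_1\to\dots\to S_{N_j}$. For $l\ge1$, the center of $S_l$ is that of $S$ plus an independent *offset*, uniform in the ball of radius $\rho_j/4$. This offset belongs to the child that ends at $S_l$.

(c) Let $h_1$ be the depth that the inner pit has reached, and put $\vartheta=\theta(u/\rho_{j+1})$. Use
$$(1-\vartheta)(h-\rho_j)U_S+\big(h_1+2u+\vartheta(h-\rho_j)\big)U_{S_{N_j}}.$$

(d) Slide the one remaining pit from $S_{N_j}$ to $S'$.

All balls used by the children lie within distance $3\rho_j/8$ of the center of $S$, and hence in its core.

Choose $J$ with $m_J\le M<m_{J+1}$, and let $S^*$ be the ball of radius $\rho_{J+1}$ about $0$. Define $g(t,z)$, from $t=0$, by a slide from $S^*$ to the concentric ball of radius $\rho_J$. Its duration and initial depth are both $\rho_{J+1}$. Continue with $\lfloor M/m_J\rfloor$ passages of level $J$, with offsets uniform in the ball of radius $\rho_{J+1}/4$. They end at a time $M'\le2M$, in a ball $S^{\rm end}$.

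Put

$$h_*(t)=\rho_{J+1}+2\int_0^t\theta(u+1)\theta(M'+1-u)\,du .$$

Set $g=h_*U_{S^*}$ for $t\le0$ and $g=h_*U_{S^{\rm end}}$ for $t\ge M'$. Finally, define $\mathcal T=\mathbb R\times S^{\rm end}$ and

$$\Phi(t,z)=\int_0^t(2\theta(u+1)-1)\,du+\int_0^{\|z\|}\theta\big(u-\tfrac38\rho_{J+1}\big)\,du-g(t,z).$$

The pieces join smoothly, because all derivatives of $\theta$ vanish at $0$ and $1$.

*Step 3: proof of (i).* We have $g\le h_*$, with equality at $(0,0)$. The first integral minus $h_*$ has derivative $-1$ for $t\le M'$, at least $-1$ on $[M',M'+1]$, and $1$ afterwards. Hence $\Phi(0)-\inf\Phi\le M'+1$.

At any time, each level $j$ contributes at most two pits of its own. We count the initial slide and the two end pieces with level $J$. The total depth within a passage of level $j$ is at most $5\min\{m_{j+1},M\}$. Its own pits have radius at least $\rho_{j-1}$, and their centers and radii move by at most $\rho_{j+1}$ over a duration $\rho_{j+1}$. Their derivatives of order $l=1,2$ are therefore at most $C\min\{m_{j+1},M\}\rho_{j-1}^{-l}$, apart from the bounded contribution of $h_*''$. By (14),

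$$\|\nabla\Phi\|\le C+C\sqrt M\sum_j\rho_{j-1}^{-0.02},\qquad\|\nabla^2\Phi\|\le C+C\sum_j\rho_{j-1}^{-0.04}.$$

Both series converge.

*Step 4: the gradient bound in (ii).* For $t\le0$, we have $\partial_t\Phi=-1$ on the core of $S^*$. Outside that core, the radial derivative is at least $1$. For $t\ge M'$ and $z\notin S^{\rm end}$, we have $\partial_t\Phi=1$.

For $0\le t\le M'$, the function $g$ consists of resting terms and one *active* term $h(t)U(t,z)$, of radius $\rho(t)$. The resting terms have fixed balls and nonincreasing depths. Thus $\partial_t\Phi\ge1$ outside the active ball. Inside it, both in slides and in phase (c),

$$\partial_t\Phi=-1+h'(1-U)-h\,\partial_tU,\qquad h'\ge2.\tag{15}$$

Three further facts hold there.

- The other terms of $\Phi$ are constant in $z$, or radially nondecreasing about the active center. Hence $\|\nabla_z\Phi\|\ge h\|\nabla_zU\|$.
- The center and radius move at bounded speed, so $|\partial_tU|\le C\|\nabla_zU\|$.
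- We have $\rho h'\le Ch$. In a slide, $h'=2$ and $\rho\le h$. In phase (c), $\rho=\rho_{j-1}$, $h\ge\rho_{j+1}$ and $h'\le Cm_{j+1}/\rho_{j+1}$, so $\rho h'/h\le C\rho_{j-1}^{2.96-3.125}$.

Suppose $\|\nabla\Phi\|<c_0$ at such a point, with $c_0$ small. The first two facts and (15) give $|h'(1-U)-1|\le\frac12$. Hence $U\ge\frac14$ and $1-U\ge1/(2h')$. Now (13) and the third fact give

$$c_0>h\|\nabla_zU\|\ge\frac{2h}{\rho h'}\ge\frac2C,$$

which is false for small $c_0$.

*Step 5: the probability bounds.* Let $\mathcal L$ be the set of passages of level $0$. By (14), $|\mathcal L|=\lfloor M/m_J\rfloor n_J\ge M/(8\rho_1)$. All times and depths in the construction are deterministic.

Let $\alpha\in\mathcal L$ start at time $t_\alpha$. Let $\mathcal F_\alpha$ be generated by the offsets of the passages that have ended by $t_\alpha$. It determines $g$ before $t_\alpha$, and the starting ball of every passage that contains $\alpha$. Define $\Phi_\alpha$ like $\Phi$, except that for $t\ge t_\alpha$ we keep in $g$ only the resting terms of the passages containing $\alpha$, including their decay in phase (c). Then $\Phi_\alpha$ is $\mathcal F_\alpha$-measurable.

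The offset of $S^{\rm end}$ is independent of $\mathcal F_\alpha$. Therefore $\mathbf P(x\in\mathcal T\mid\mathcal F_\alpha)\le(4\rho_J/\rho_{J+1})^{24}\le2^{-24}$, which completes (ii).

For $t_\alpha\le t<M'$, the difference $\Phi_\alpha-\Phi$ consists of pits within a single passage $P$ containing $t$. This passage is of one of three types:

1. $\alpha$ itself;
2. a later sibling of $\alpha$, or of a passage containing $\alpha$;
3. a passage that contains $\alpha$ and is in phase (c) or (d).

Let $i$ be the level of $P$, and put $i=J$ for $t\ge M'$. Then $|\Phi-\Phi_\alpha|\le5m_{i+1}$. We claim that

$$\mathbf P\big(\Phi(x)\ne\Phi_\alpha(x)\mid\mathcal F_\alpha\big)\le C\rho_{i-1}^{-6}.\tag{16}$$

For $i=0$ this is trivial. For $i\ge1$, note that $(\rho_{i-1}/\rho_i)^{24}=\rho_{i-1}^{-6}$, and consider where the difference is supported.

- For type 2 in phases (a)–(c), it is supported in the starting ball of $P$. For $t\ge M'$, it is supported in $S^{\rm end}$. The offset of either ball is independent of $\mathcal F_\alpha$, so the probability is at most $(4\rho_i/\rho_{i+1})^{24}$.
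- For type 3 in phase (c), it is supported in the last inner ball. Its offset is independent of $\mathcal F_\alpha$, so the probability is at most $(4\rho_{i-1}/\rho_i)^{24}$.
- In phase (d), it is supported in a ball of radius $(1-\vartheta)\rho_{i-1}+\vartheta\rho_i$. The center includes the offset of the last child with weight $1-\vartheta$, and that of $P$ with weight $\vartheta$. Both offsets are independent of $\mathcal F_\alpha$. Integrate over the one that corresponds to the larger summand of the radius, with all other offsets fixed. The probability is at most $(8\rho_{i-1}/\rho_i)^{24}$.

This proves (16).

Let $I_l(\alpha)$ be the half-open time interval of the level-$l$ passage containing $\alpha$, with $I_{J+1}(\alpha)=\mathbb R$. In every case above, $t\in I_{i+1}(\alpha)$. The first part of (iii) therefore holds with

$$w_\alpha(t,z)=C\sum_{i=0}^Jm_{i+1}^2\,\rho_{i-1}^{-6}\,\mathbf 1\{t\in I_{i+1}(\alpha)\}.$$

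For fixed $t$, at most $m_{i+1}$ indices $\alpha$ satisfy $t\in I_{i+1}(\alpha)$. By (14),

$$\sum_\alpha w_\alpha\le C\sum_im_{i+1}^3\rho_{i-1}^{-6}\le C\sum_i\rho_{i-1}^{-0.12}\le C.\qquad\square$$
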